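# Condition Number Bounds for a Preconditioned Second-order Method in Compressed Sensing with Coherent and Redundant Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the preconditioner which Dassios, Fountoulakis and Gondzio proposed for the primal-dual Newton Conjugate Gradients (pdNCG) method. Their spectral theorem does not keep the eigenvalues away from zero, and we show that its clustering estimate fails as stated. We prove two-sided bounds for all eigenvalues at every primal-dual point. For tight frames these bounds are sharp in the limit. We then remove the assumption that the solution has exactly sparse coefficients. After a small random modulation of the measurement matrix, which preserves fast products, accurate reconstruction from noisy data implies a condition number bound that depends neither on the dictionary nor on the smoothing parameter.

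## 1. Introduction

The aim of Compressed Sensing (CS) is to reconstruct $\tilde x\in\mathbb R^n$ from $b=A\tilde x+e$, where $A\in\mathbb R^{m\times n}$, $m<n$, and $e$ is noise. One assumes that $W^*\tilde x$ is nearly sparse for a real or complex $n\times l$ dictionary $W$, and solves

$$\text{minimize } f_c(x):=c\|W^*x\|_1+\tfrac12\|Ax-b\|^2. \tag{1.1}$$

Isotropic Total-Variation (iTV) is a special case.

In [7] the $\ell_1$-norm is smoothed with a parameter $\mu$, and the method of Chan, Golub and Mulet [4] is applied. Each iteration solves a system with a matrix $\hat B$ by Conjugate Gradients preconditioned with $\tilde N$ (PCG), where

$$\hat B=S+A^TA,\qquad \tilde N=S+\rho I,$$

and $S\succeq0$ comes from the regularizer. We improve the main spectral result for $\tilde N^{-1}\hat B$, which is Theorem 5.1 in [7] and in its journal version [8].

### 1.1. Brief Description of Earlier Results

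Theorem 5.1 in [7] gives no bound on the condition number. Its application also relies on the solution of (1.1) having exactly sparse coefficients. This is restrictive: if the columns of $W$ are in general position and $x\ne0$, then $W^*x$ has fewer than $n$ zeros.

The preconditioner generalizes one for incoherent dictionaries in [9], and a similar one is used for reweighted least squares in [5]. Well-conditioned systems are also known for basis pursuit [12] and for total-variation denoising [18]. For matrices with independent Gaussian rows, [1] determines the limiting Hessian spectrum under separable penalties, and [2] relates the Lasso error to the size of the active set. We know of no bound that is uniform in $\mu$ for compressible signals, redundant dictionaries and fast measurement operators.

### 1.2. Conditions on Compressed Sensing Matrices

The W-RIP constant $\delta_s$ of $A$ [3] is the least number such that

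$$(1-\delta_s)\|Wz\|^2\le\|AWz\|^2\le(1+\delta_s)\|Wz\|^2$$

for all $s$-sparse $z$. We call $W$ a tight frame if $WW^*=I$. As in [7], we always assume

$$\operatorname{Ker}(W^*)\cap\operatorname{Ker}(A)=\{0\}. \tag{1.2}$$

### 1.3. Contribution

First, for tight frames we bound every eigenvalue from both sides, at every iterate, whenever $\delta_s<1$ (Theorem 3.2). At sparse, strictly complementary solutions the interval tends to $[1-\delta_s,1+\delta_s]$ as $\mu\to0$.

Second, for arbitrary dictionaries, including iTV, we show that any uniform stable recovery guarantee yields a bound on the condition number, and we prove a converse (Theorem 3.4).

Third, and this is our main result, we remove exact sparsity (Theorems 4.4 and 4.6). W-RIP alone does not permit this. We start from a deterministic matrix and modulate its two halves by random masks close to the identity. Under Gaussian noise we obtain a bound independent of $\mu$ and $W$. For a subsampled cosine transform at a fixed sampling ratio the bound is polylogarithmic.

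### 1.4. Format of the Paper and Notation

Section 2 describes the linear systems. Section 3 contains the deterministic bounds, and Section 4 treats signals which are not exactly sparse.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_S^2=v^TSv$, and $\mathbf e_j$ for the coordinate vectors. The $\ell_1$-distance from $y$ to the $s$-sparse vectors is $\operatorname{tail}_s(y)$. The ratio of the extreme eigenvalues of $\tilde N^{-1}\hat B$ is $\kappa$. Unless stated otherwise $\rho=1$; another choice multiplies $\kappa$ by at most $\max(\rho,1/\rho)$.

## 2. Pseudo-Huber Regularization and the pdNCG Systems

### 2.1. The Systems

The function $\psi_\mu(y)=\sum_i\big((\mu^2+|y_i|^2)^{1/2}-\mu\big)$ satisfies

$$\|y\|_1-l\mu\le\psi_\mu(y)\le\|y\|_1. \tag{2.1}$$

Let $f_c^\mu(x)=c\psi_\mu(W^*x)+\frac12\|Ax-b\|^2$. By (1.2), this function has a positive definite Hessian and a unique minimizer $x_{c,\mu}$.

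Let $R_i\in\mathbb R^{2\times n}$ have as rows the real and imaginary parts of the column $W_i$. Put $D_i=(\mu^2+\|R_ix\|^2)^{-1/2}$ and $u_i=D_iR_ix$. The dual variables of pdNCG are vectors $g_i\in\mathbb R^2$, which are kept *feasible*, meaning $\|g_i\|\le1$. Linearizing $D_i^{-1}g_i=R_ix$ and symmetrizing gives

$$S=S(x,g)=c\sum_{i=1}^lD_iR_i^T\Big(I_2-\tfrac12(g_iu_i^T+u_ig_i^T)\Big)R_i.$$

We write $S(x)=S(x,u)$, so that $H(x):=\nabla^2f_c^\mu(x)=S(x)+A^TA$. For feasible $g$,

$$\|v\|_S^2\ge\sum_i\theta_i|W_i^*v|^2,\qquad \theta_i:=cD_i(1-\|g_i\|\|u_i\|)>0. \tag{2.2}$$

If $g=u$, then $\theta_i=c\mu^2D_i^3$. The next lemma transfers bounds from a point to nearby iterates.

**Lemma 2.1.** *If $\|W^*(x-x')\|_\infty\le\mu/2$ and $g$ is feasible, then $S(x,g)\succeq S(x')/27$.*

*Proof.* For $w\in\mathbb R^2$ we have $2(g_i^Tw)(u_i^Tw)\le\|w\|^2+(u_i^Tw)^2$. Hence $S(x,g)\succeq S(x)/2$. Moreover,

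$$D_i\big(\|w\|^2-(u_i^Tw)^2\big)=D_i^3\,p(R_ix)^2,\qquad p(y):=\big(\mu^2\|w\|^2+(y_1w_2-y_2w_1)^2\big)^{1/2}.$$

The function $p$ is $\|w\|$-Lipschitz and at least $\mu\|w\|$, so $p(R_ix)\ge p(R_ix')/2$. Also $D_i(x)\ge\frac23D_i(x')$. Thus $S(x)\succeq\frac2{27}S(x')$. ∎

### 2.2. The Known Estimate

Theorem 5.1 in [7] takes $g=u$, a threshold $\nu$ and the set $J=\{i:D_i\ge\nu\}$. For eigenvectors of $\tilde N^{-1/2}\hat B\tilde N^{-1/2}$ in $\operatorname{Ker}(W_J^*)$, it bounds $|\lambda-1|$ by a number larger than one. For the other eigenvectors it asserts

$$|\lambda-1|\le \frac{C}{c\mu^2\nu^3\lambda^++\rho}. \tag{2.3}$$

Here $\lambda^+$ is the least nonzero eigenvalue of $\operatorname{Re}(W_JW_J^*)$, and $C$ depends on $\rho$ and $\|AA^T-I\|$.

Estimate (2.3) is not valid. Take $W=I_2$, $A=(1\ \ 1)$, $c=1$, $\rho=1/2$, $x=\mathbf e_1$ and $\nu=1/\mu$. Then $J=\{2\}$ and $\delta_1=0$, so the hypotheses hold. The preconditioned matrix has a nonzero off-diagonal entry, hence no eigenvector lies in $\operatorname{Ker}(W_J^*)$. Its first diagonal entry tends to $2$ as $\mu\to0$, whereas the right side of (2.3) tends to zero.

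The proof in [7] treats vectors outside the kernel as if they were orthogonal to it. Our arguments do not use (2.3).

## 3. Preconditioning at an Arbitrary Iterate

Fix $x$, a feasible $g$ and $1\le s<l$. Order the indices so that $\theta_1\le\dots\le\theta_l$.

### 3.1. Tight Frames

The $s$ smallest weights may be negligible, because W-RIP controls the corresponding coefficients. The other coefficients are controlled by $S$. We use the usual block decomposition of CS, as in [3].

**Lemma 3.1.** *Let $WW^*=I$ and $\delta_s<1$. Let $y=W^*v$, and partition the indices into sets $T_0,T_1,\dots$ of size at most $s$. Let $t$ be either $\sum_{j\ge1}\|y_{T_j}\|$ or $\max(1,\|A\|)\|y_{T_0^c}\|$. Then*

$$\sqrt{1-\delta_s}\,\|v\|\le\|Av\|+2t,\qquad \|Av\|\le\sqrt{1+\delta_s}\,(\|v\|+2t).$$

*Proof.* We have $v=\sum_jWy_{T_j}$ and $\|W\|=1$. For either choice of $t$, the vector $v_0=Wy_{T_0}$ satisfies $\|v-v_0\|\le t$ and $\|A(v-v_0)\|\le\sqrt{1+\delta_s}\,t$. Apply W-RIP to $v_0$ and use $\sqrt{1-\delta_s}+\sqrt{1+\delta_s}\le2$. ∎

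**Theorem 3.2.** *Let $WW^*=I$ and $\delta_s<1$. Put*

$$\beta^2=\min\Big\{\sum_{j\ge1,\ js<l}\frac1{\theta_{js+1}},\ \frac{\max(1,\|A\|^2)}{\theta_{s+1}}\Big\},\qquad \chi=\beta+\sqrt{1+\beta^2}.$$

*Then every eigenvalue of $\tilde N^{-1}\hat B$ lies in $\big[(1-\delta_s)\chi^{-2},\,(1+\delta_s)\chi^2\big]$.*

*Proof.* Use consecutive blocks of $s$ indices in Lemma 3.1. By (2.2) and Cauchy–Schwarz, one of the two choices gives $t\le\beta\|v\|_S$. The matrix $\left(\begin{smallmatrix}1&0\\2\beta&1\end{smallmatrix}\right)$ has norm $\chi$. Therefore

$$(1-\delta_s)\,v^T\tilde Nv\le\|v\|_S^2+(\|Av\|+2\beta\|v\|_S)^2\le\chi^2v^T\hat Bv,$$

$$v^T\hat Bv\le(1+\delta_s)\big(\|v\|_S^2+(\|v\|+2\beta\|v\|_S)^2\big)\le(1+\delta_s)\chi^2v^T\tilde Nv.\qquad∎$$

In the setting of Subsection 2.2, with $s=l-|J|$, we have $\beta^2\le(1+\|AA^T-I\|)/(c\mu^2\nu^3)$. Neither $\lambda^+$ nor a condition on eigenvectors appears. The limiting behaviour at a sparse solution now follows.

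**Corollary 3.3.** *Let $WW^*=I$ and $\delta_s<1$. Suppose that (1.1) has a solution $x_c$ with $W^*x_c$ $s$-sparse. Suppose also that an optimal dual vector $g^\star$ satisfies $\|g_i^\star\|\le1-\eta$ off the support, with $\eta>0$. Then Theorem 3.2 holds at $(x_{c,\mu},u)$ with $\beta^2\le8l^3\mu/(c\eta^3)$.*

*Proof.* Let $\mathcal N$ be the complement of the support. The optimality conditions and (2.1) give

$$c\eta\sum_{i\in\mathcal N}|W_i^*x_{c,\mu}|\le f_c(x_{c,\mu})-f_c(x_c)\le cl\mu.$$

Hence $\sum_{\mathcal N}D_i^{-1}\le2l\mu/\eta$. Finally, $\beta^2\le\sum_{\mathcal N}D_i^{-3}/(c\mu^2)$. ∎

The limiting interval $[1-\delta_s,1+\delta_s]$ cannot be reduced in terms of $\delta_s$. Indeed, for $W=I$, the Rayleigh quotient of any $v$ carried by the support of $x_c$ tends to $\|Av\|^2/\|v\|^2$.

### 3.2. General Dictionaries

Suppose that some decoder, given $b$ and $\|e\|$, has error at most $C_1\|e\|+C_2\operatorname{tail}_s(W^*\tilde x)$ for all $\tilde x$ and $e$. Applying this to $\tilde x=\pm v$ with $b=0$, in the manner of [6], gives

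$$\|v\|\le C_1\|Av\|+C_2\operatorname{tail}_s(W^*v)\qquad\text{for all }v\in\mathbb R^n. \tag{3.1}$$

For iTV, guarantees of this form are proved in [13].

**Theorem 3.4.** *Let $W$ be arbitrary and $\tau>0$. If (3.1) holds and $\sum_{i>s}1/\theta_i\le\tau$, then every eigenvalue of $\tilde N^{-1}\hat B$ satisfies*

$$(1+C_1^2+C_2^2\tau)^{-1}\le\lambda\le\max(1,\|A\|^2).$$

*Conversely, suppose that $\lambda\ge\lambda_0>0$ whenever $S=\sum_i\theta_iR_i^TR_i$ and the positive weights, once sorted, satisfy $\sum_{i>s}1/\theta_i\le\tau$. Then (3.1) holds with $C_1^2=C_2^2\tau=1/\lambda_0$.*

*Proof.* The upper bound is immediate. By (2.2) and Cauchy–Schwarz, $\operatorname{tail}_s(W^*v)\le\sqrt\tau\|v\|_S$. Thus (3.1) gives $\|v\|^2\le(C_1^2+C_2^2\tau)v^T\hat Bv$, and the lower bound follows.

For the converse, let $y=W^*v$ and let $T$ omit its $s$ largest entries. For $t>0$ put $Z=\sum_T(|y_i|+t)$. Choose $\theta_i=Z/(\tau(|y_i|+t))$ on $T$ and $\theta_i=t$ elsewhere. These weights are admissible. Letting $t\to0$ gives $\lambda_0\|v\|^2\le\|Av\|^2+\operatorname{tail}_s(y)^2/\tau$. ∎

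For example, suppose that $\|g_i\|\le1-\eta$ outside the $s$ largest coefficients of $W^*x$. Then one may take $\tau=(\operatorname{tail}_s(W^*x)+l\mu)/(c\eta)$, which stays bounded as $\mu\to0$.

## 4. Preconditioning without Exact Sparsity

We first explain the difficulty. Let $0<\zeta\le1/n$, and let $W$ have the columns

$$(1-(n-1)\zeta^2)^{1/2}\mathbf e_1,\qquad(\zeta\mathbf e_1\pm\mathbf e_j)/\sqrt2\quad(2\le j\le n).$$

This is a tight frame, and W-RIP of order $s$ follows from the ordinary RIP of order $s+1$. Let the first column of $A$ be a unit vector orthogonal to the others. Take $b=A\mathbf e_1$ and $c\le1/5$.

By symmetry $x_{c,\mu}=\xi\mathbf e_1$, and stationarity gives $|\xi-1|\le c\|W^*\mathbf e_1\|_1<1/2$. All coefficients stay away from zero as $\mu\to0$, so $\|S(x_{c,\mu})\|=O(\mu^2)$. Testing with $\mathbf e_1$ and a vector of $\operatorname{Ker}(A)$ shows that $\kappa$ grows at least like $\mu^{-2}$. Yet $\operatorname{tail}_1(W^*\mathbf e_1)$ can be made arbitrarily small.

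Hence W-RIP and compressibility are not enough. We exclude such examples by a small random perturbation, in the spirit of smoothed analysis [16].

### 4.1. Randomly Modulated Measurements

**Assumption 4.1.** The matrix $A_0=\binom{A_1}{A_2}\in\mathbb R^{m\times n}$ satisfies (1.2). For $i=1,2$ we have $\|A_i\|\le L$, where $L\ge1$, and $\|A_iv\|\ge\|v\|/2$ for all $s$-sparse $v\in\mathbb R^n$.

Fix an amplitude $\omega\in(0,1/2]$. Put $t_0=(2\ln(8n/s))^{1/2}$ and $\varepsilon=\omega/t_0$. Let $\gamma=(\gamma_1,\gamma_2)\in\mathbb R^{2n}$ be standard normal, conditioned on $\mathcal A=\{\|\gamma\|_\infty<t_0\}$. The measurements are

$$A=\begin{pmatrix}A_1(I+\varepsilon\operatorname{diag}\gamma_1)\\A_2(I+\varepsilon\operatorname{diag}\gamma_2)\end{pmatrix},\qquad b=A\tilde x+e,\qquad e\sim N(0,\sigma^2I_m), \tag{4.1}$$

with $\sigma>0$ and $e$ independent of $\gamma$. The quantities $A_0,W,\tilde x,c,\mu$ are deterministic.

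On $\mathcal A$ the mask entries lie in $[1-\omega,1+\omega]$. Consequently,

$$\|A-A_0\|\le\sqrt2L\omega,\qquad\|A\|\le3L,\qquad\|Av\|\ge\|v\|/4\ \text{ for }s\text{-sparse }v. \tag{4.2}$$

Condition (1.2) holds almost surely, because $\det(A^TA+WW^*)$ is a polynomial in $\gamma$ which is nonzero at $\gamma=0$. We set

$$K=\frac{10^7L^2}{\varepsilon}\sqrt{\frac ns},\qquad k=\Big\lfloor\frac s{4\ln K}\Big\rfloor,\qquad a=\frac{9L}K,\qquad d(x)=\operatorname{tr}\big(AH(x)^{-1}A^T\big),$$

and assume $k\ge1$. Note that $K$ depends only on $L$, $n/s$ and $\omega$. In statistics, $d(x_{c,\mu})$ is called the number of degrees of freedom.

### 4.2. Conditioning on the Gradient

The matrix $S(x_{c,\mu})$ depends on $A$, so the two cannot be treated as independent. However, the optimality conditions impose only $n$ equations on the $2n$ mask entries. We exploit the remaining randomness.

In this subsection $\gamma$ is standard normal and is **not** conditioned on $\mathcal A$. Fix a deterministic point $x$. Put $h=x-\tilde x$, $r=Ah-e=(r_1,r_2)$ and $w_i=A_i^Tr_i$. Then

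$$(A^Tr)_j=w_{1j}+w_{2j}+\varepsilon(\gamma_{1j}w_{1j}+\gamma_{2j}w_{2j}).$$

For each $j$ choose, measurably in $r$, a unit vector $(\alpha_{1j},\alpha_{2j})$ orthogonal to $(w_{1j},w_{2j})$. Write

$$(\gamma_{1j},\gamma_{2j})=z_j(\alpha_{1j},\alpha_{2j})+z_j'(-\alpha_{2j},\alpha_{1j}).$$

The gradient $\nabla f_c^\mu(x)$ is then a function of $(r,z')$ alone. Let $\mathbb P_x$ and $\mathbb E_x$ denote probability and expectation given $(r,z')$.

Under this conditioning $A$ is affine in $z$. In particular $Ah=\bar r+Mz$, where $\bar r$ is fixed and column $j$ of $M$ has norm at most $\varepsilon L|h_j|$. The conditional density of $z$ is proportional to

$$\exp\big(-\|z\|^2/2-\|r-\bar r-Mz\|^2/(2\sigma^2)\big).$$

Thus $z$ is Gaussian with inverse covariance

$$I+M^TM/\sigma^2,\qquad\text{where }\operatorname{tr}(M^TM)\le L^2\|h\|^2. \tag{4.3}$$

Passing from a fixed point to the minimizer will introduce the weight $\det H(x)$. This polynomial in $z$ has high degree, but where $d(x)$ is small it is comparable to one of low degree.

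**Lemma 4.2.** *Let $\mathcal E$ be an event on which $H(x)\succ0$ and $d(x)<k$. Then*

$$\mathbb E_x[\mathbf 1_{\mathcal E}\det H(x)]\le2\cdot9^k\,\mathbb P_x(\mathcal E)^{1/2}\,\mathbb E_x\det H(x).$$

*Proof.* Write $S(x)=U\operatorname{diag}(\lambda_i)U^T$ with $U$ orthogonal. Expansion in principal minors gives

$$\det(S(x)+tA^TA)=\sum_jt^jQ_j,\qquad Q_j=\sum_{|I|=j}\Big(\prod_{i\notin I}\lambda_i\Big)\det\big(U_I^TA^TAU_I\big).$$

By Cauchy–Binet, $Q_j$ is a sum of squares of polynomials in $z$ of degree at most $j$. Differentiating at $t=1$ gives $\sum_jjQ_j=d(x)\det H(x)$. Put $Q=\sum_{j\le2k}Q_j$. Then $Q\le\det H(x)$ everywhere, and $\det H(x)\le2Q$ on $\mathcal E$.

Gaussian hypercontractivity [10, Chapter 5] states that $(\mathbb Ep^4)^{1/2}\le3^j\,\mathbb Ep^2$ for every polynomial $p$ of degree at most $j$ in a Gaussian vector. With Minkowski's inequality this yields $(\mathbb E_xQ^2)^{1/2}\le9^k\mathbb E_xQ$. Now apply Cauchy–Schwarz to $2\mathbb E_x[\mathbf 1_{\mathcal E}Q]$. ∎

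The next lemma shows that the remaining randomness keeps $A$ bounded below on a given subspace. It separates nearly sparse vectors from spread ones, as in [15].

**Lemma 4.3.** *Let $L\|h\|<\sigma\sqrt s$, and let $V$ be a fixed subspace of dimension $2k$. Then*

$$\mathbb P_x\Big(\mathcal A\ \text{ and }\min_{v\in V,\ \|v\|=1}\|Av\|<a\Big)\le K^{2k}e^{-3s}.$$

*Proof.* Take a $(3/K)$-net of the unit sphere of $V$ with at most $K^{2k}$ points. On the stated event, (4.2) shows that some net point $v$ has $\|Av\|\le2a\le1/8$.

Let $t$ be the norm of $v$ after its $s$ largest entries are deleted. By (4.2), $1/8\ge(1-t)/4-3Lt$, so $t\ge1/(26L)$. Hence $v$ has $s$ entries of modulus at least $1/(26L\sqrt n)$. It suffices to prove $\mathbb P_x(\|Av\|\le2a)\le e^{-3s}$ for each fixed $v$ with this property.

Among these $s$ indices there is a set $I$ of size $p=\lceil s/2\rceil$ such that, for one $i\in\{1,2\}$, we have $\alpha_{ij}^2\ge1/2$ for all $j\in I$. Condition also on $z_{I^c}$. By Assumption 4.1 for $A_i$, the linear part of the map $z_I\mapsto Av$ has least singular value at least $\varepsilon/(74L\sqrt n)$. Therefore $\|Av\|\le2a$ confines $z_I$ to a ball of radius

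$$\varrho=148aL\sqrt n/\varepsilon=1332\cdot10^{-7}\sqrt s.$$

The inverse covariance of $z_I$ is a principal submatrix of the matrix in (4.3). Its determinant is at most $\exp(L^2\|h\|^2/\sigma^2)\le e^s$. So the density of $z_I$ is at most $(2\pi)^{-p/2}e^{s/2}$. The ball has volume at most $(2\pi e/p)^{p/2}\varrho^p$. Its probability is therefore at most

$$e^{s/2}\big(\varrho\sqrt{2e/s}\big)^p\le e^{s/2-8p}\le e^{-3s}.\qquad∎$$

### 4.3. The Condition Number

We can now prove the main result.

**Theorem 4.4.** *Let Assumption 4.1 hold, and let $A,b$ be given by (4.1). Fix any dictionary $W$, any signal $\tilde x$ and any $c,\mu>0$. With probability at least $1-2e^{-s/2}$ the following implication holds. If*

$$d(x_{c,\mu})<k\qquad\text{and}\qquad L\|x_{c,\mu}-\tilde x\|<\sigma\sqrt s, \tag{4.4}$$

*then*

$$\kappa\le K^4\quad\text{for all feasible }g\text{ and all }x\text{ with }\|W^*(x-x_{c,\mu})\|_\infty\le\mu/2. \tag{4.5}$$

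*Proof.* Let $\gamma$ first be unconditioned. Let $\mathcal O$ be the open set of pairs $(x,\gamma)$ for which

$$\|\gamma\|_\infty<t_0,\quad L\|x-\tilde x\|<\sigma\sqrt s,\quad0<\lambda_{\min}(H(x))<4a^2/K^2,\quad d(x)<k.$$

We begin with a fixed $x$. Let the columns of $U$ be orthonormal eigenvectors for the $2k$ smallest eigenvalues of $S(x)$. Let $V$ be their span and $\lambda'$ the largest of these eigenvalues. Both are deterministic.

Suppose that $d(x)<k$ and that $\|Av\|\ge a\|v\|$ on $V$. Write $S=S(x)$ and $H=H(x)$. Since $H^{-1}\succeq U(U^THU)^{-1}U^T$ and $U^TSU\preceq\lambda'I$, we get

$$k>d(x)\ge\frac{2ka^2}{a^2+\lambda'}.$$

Hence $\lambda'>a^2$. Split any $v$ as $v_1+v_2$, with $v_1\in V$ and $v_2\perp V$. Then $a\|v_2\|\le\|v\|_S$ and $a\|v_1\|\le\|Av\|+3L\|v_2\|$. It follows that

$$a\|v\|\le\|Av\|+(1+K/3)\|v\|_S\le\tfrac K2(v^THv)^{1/2},$$

so $(x,\gamma)\notin\mathcal O$. Thus $(x,\gamma)\in\mathcal O$ implies the event in Lemma 4.3. Lemma 4.2, together with $(9K)^k\le K^{2k}\le e^{s/2}$, gives

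$$\mathbb E_x[\mathbf 1_{\mathcal O}\det H(x)]\le2e^{-s}\,\mathbb E_x\det H(x)\qquad\text{for every }x. \tag{4.6}$$

We pass to the minimizer by a Kac–Rice argument (compare [1]). Let $\varphi_t$ be the $N(0,t^2I_n)$ density. Almost surely, $\nabla f_c^\mu$ is a diffeomorphism onto an open set containing zero. A change of variables gives

$$\int\varphi_t(\nabla f_c^\mu(x))\det H(x)\,dx\le1. \tag{4.7}$$

The same integral over any neighbourhood of $x_{c,\mu}$ tends to one as $t\to0$. By Fatou's lemma and Tonelli's theorem,

$$\mathbb P\big((x_{c,\mu},\gamma)\in\mathcal O\big)\le\liminf_{t\to0}\int\mathbb E\big[\mathbf 1_{\mathcal O}\,\varphi_t(\nabla f_c^\mu(x))\det H(x)\big]\,dx.$$

For each $x$, the factor $\varphi_t(\nabla f_c^\mu(x))$ is determined by $(r,z')$. Hence (4.6) and (4.7) bound the right side by $2e^{-s}$.

Next, $\mathbb P(\mathcal A)\ge(1-s/(8n))^{2n}\ge e^{-s/2}$. After conditioning on $\mathcal A$, the probability that $(x_{c,\mu},\gamma)\in\mathcal O$ is therefore at most $2e^{-s/2}$.

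Outside this event, (4.4) implies $H(x_{c,\mu})\succeq324L^2K^{-4}I$. By Lemma 2.1, $\hat B\succeq12L^2K^{-4}I$ at the points in (4.5). Thus $\tilde N\preceq(1+K^4/(12L^2))\hat B$. Also $\hat B\preceq9L^2\tilde N$ by (4.2). We conclude that $\kappa\le9L^2+\frac34K^4\le K^4$. ∎

### 4.4. Compressible Signals

It remains to verify (4.4). The following lemma is an exponential form of Stein's identity [17].

**Lemma 4.5.** *Fix $A$ satisfying (1.2), let $e\sim N(0,\sigma^2I_m)$ and put $h=x_{c,\mu}-\tilde x$. For $t>0$, with probability at least $1-\exp(-t)$,*

$$d(x_{c,\mu})\ln2\le\frac{2e^TAh+\|Ah\|^2}{2\sigma^2}+t.$$

*Proof.* By the implicit function theorem, the map $e\mapsto e+Ah$ has Jacobian $I+AH^{-1}A^T\succeq I$, where $H=H(x_{c,\mu})$. Hence it is injective. The eigenvalues of $AH^{-1}A^T$ lie in $[0,1]$, so the Jacobian determinant is at least $2^{d(x_{c,\mu})}$. Changing variables in the Gaussian density gives

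$$\mathbb E\Big[2^{d(x_{c,\mu})}\exp\Big(-\frac{2e^TAh+\|Ah\|^2}{2\sigma^2}\Big)\Big]\le1.$$

Markov's inequality completes the proof. ∎

**Theorem 4.6.** *Let Assumption 4.1 hold, and let $A,b$ be given by (4.1).*

*(i) For any dictionary, with probability at least $1-4\exp(-k/3)$, the inequality $\|x_{c,\mu}-\tilde x\|\le\sigma k/(20L\sqrt m)$ implies (4.5).*

*(ii) Let $WW^*=I$, let $A_0$ satisfy W-RIP with $\delta_s\le1/2$, and let $\omega\le1/(8L)$. Suppose that, for an integer $q\ge1$,*

$$c\ge9\sigma\sqrt{\ln(2l)},\qquad\operatorname{tail}_q(W^*\tilde x)\le cq,\qquad60L^2c^2q\le\sigma^2k.$$

*Then, for each $\mu\in(0,cq/l]$, (4.5) holds with probability at least $1-2/l$.*

*Proof.* Put $h=x_{c,\mu}-\tilde x$, and note that $64k\le s\le m$.

(i) We have $\|e\|\le2\sigma\sqrt m$ except with probability $\exp(-m/2)$. Under the stated inequality, (4.2) then bounds the fraction in Lemma 4.5 by $0.32k$. Taking $t=k/3$ gives $d(x_{c,\mu})<k$. The second condition in (4.4) also holds, so Theorem 4.4 applies.

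(ii) By W-RIP and (4.2), $\|AW_i\|\le3/2$ for all $i$. A union bound over real and imaginary parts gives $\|W^*A^Te\|_\infty\le c/2$, except with probability $2l\exp(-c^2/(36\sigma^2))\le1/(2l)$. Put $X=\|Ah\|$ and $Y=\|W^*h\|_1$. On this event $e^TAh\le cY/2$.

Splitting off the $q$ largest entries of $W^*\tilde x$ gives

$$\|W^*\tilde x\|_1-\|W^*x_{c,\mu}\|_1\le2\sqrt q\|h\|+2cq-Y.$$

Together with $f_c^\mu(x_{c,\mu})\le f_c^\mu(\tilde x)$ and (2.1), this yields

$$X^2+cY\le4c\sqrt q\|h\|+6c^2q. \tag{4.8}$$

Apply Lemma 3.1 to $A_0$ and $h$, with blocks of size $s$ ordered by decreasing modulus of $W^*h$. Then $t\le Y/\sqrt s$. We have $\|A-A_0\|\le\sqrt2/8$, and the hypotheses imply $s\ge1024q$. Hence

$$\|h\|\le2X+4Y/\sqrt s\le2X+Y/(8\sqrt q).$$Substitute this into (4.8) and use $8c\sqrt qX\le X^2/2+32c^2q$. We obtain

$$X^2+cY\le76c^2q,\qquad\|h\|\le27c\sqrt q.$$

Lemma 4.5 with $t=\ln(2l)$ now gives $d(x_{c,\mu})\le57c^2q/\sigma^2<k$. Moreover, $L^2\|h\|^2\le13\sigma^2k<\sigma^2s$. Thus (4.4) holds. The total probability of failure is at most $1/l+2\exp(-s/2)\le2/l$. ∎

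Theorem 4.6 requires neither exact sparsity nor strict complementarity. The pdNCG iterates converge to $x_{c,\mu}$ [7, Section 4], so (4.5) covers all but finitely many of them. At each such iterate, PCG reduces the error in the $\hat B$-norm by a factor $\eta$ within $\lceil\frac12K^2\ln(2/\eta)\rceil$ steps, however small $\mu$ is.

If $L$, $n/s$ and $1/\omega$ are bounded, then so is $K$. In that case $q$ may be of order $n/\ln l$.

For a fast example, form $A_0$ from random rows of the discrete cosine transform, scaled by $\sqrt{n/m}$ and with random column signs. Then $L^2=n/m$. With high probability, the restricted isometry hypotheses hold with $s\ge m/\operatorname{polylog}(l)$ [14, 11, 3]. At a fixed ratio $m/n$, with $\omega=1/(8L)$, we get $\kappa\le\operatorname{polylog}(l)$. A product with $A$ costs two fast transforms.

## 5. Conclusions

We have replaced the spectral estimate of [7, 8] by bounds on the whole spectrum. The deterministic bounds hold at every iterate. With two weak random masks, we also obtain a condition number bound near the solution which is uniform in the smoothing parameter and covers compressible signals.

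The constants in Section 4 are large and have not been optimized. That section proves a bounded condition number rather than clustering around one. Our results count PCG iterations; they do not bound the number of Newton steps or the cost of solving systems with $\tilde N$.
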